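# A Short Proof of the Negative Transfer Bound in Collective Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Collective matrix factorization (CMF) fits one latent factor to several matrices, and suffers *negative transfer* when their true factors differ. Lan, Wang and Huan quantified this effect by a minimax lower bound of order $|\vec\omega|^{-1/d}$, where $|\vec\omega|$ counts the observed entries and $d$ is the dimension of the Grassmannian of factor subspaces. Their argument uses hypothesis testing, Fano's inequality and metric entropy.

This paper derives their theorem from one application of the triangle inequality. The proof gives more: every CMF estimator has maximum risk at least half the diameter of the Grassmannian, whatever data it sees, and the fraction one half is optimal. It also makes the constant in the theorem explicit, and determines exactly when that constant can be chosen uniformly.

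## 1 INTRODUCTION

CMF [5] factorizes related matrices together by requiring them to use a common factor. Lan, Wang and Huan [3] studied the cost of this requirement when the true factors may differ. Their main result [3, Theorem 9] says that the maximum risk of every CMF estimator $\hat\theta$ obeys

$$\mathfrak M(\hat\theta)\ \ge\ c\cdot\tau^{1-1/d}\left(|\vec\omega|\,\Sigma_A/\sigma^4\right)^{-1/d}.\tag{1}$$

Here $\tau$ and $d$ are the diameter and dimension of the Grassmannian, $\Sigma_A$ measures the size of the loadings, and $\sigma$ is the noise scale. The coefficient $c>0$ is unspecified. It may depend on the Grassmannian and absorb terms of lower order.

The only earlier proof we know is the original one. It reduces estimation to a collective testing problem, extends the generalized Fano method [8], and invokes Szarek's entropy estimates [6]. It then bounds a mutual information through side information and Gaussian divergences, and tunes a packing radius. *How much of this does the theorem need?*

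It needs none of it. A CMF estimator returns one subspace and is charged its average distance to two, so it pays at least half the distance between them. Hence $\mathfrak M(\hat\theta)\ge\tau/2$, and this already implies (1).

The geometric idea has clear precedents. The closest is Figure 1 of [3], which observes that an estimate cannot lie in two disjoint balls. That observation produces the sample-independent bias term of [3, Proposition 1], which equals $\tau/8$ on two points at distance $\tau$. The same use of the triangle inequality is a step in Le Cam's two-point method [8], and Zhao et al. [9] bound the joint error of a shared representation in a similar spirit. Our contribution is to show that this step alone proves the main theorem of [3], with no packing or test, and gives a sharp constant. Estimators that return one answer per task, as in [1, 4], pose a different problem to which the argument does not apply.

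Section two fixes the setting. Section three states the diameter bound, and section four states the theorem and a matching upper bound. Section five contains the proofs, section six gives an example, and section seven concludes.

## 2 PRELIMINARIES

We work in the setting of [3], with integers $1\le k<n$ and $p,p'\ge k$.

**Matrix Notations.** We write $[M]$ for the column space of $M$, $\|M\|$ for its Frobenius norm, and $\langle M,N\rangle=\operatorname{tr}(M^TN)$.

**Grassmannian.** The set $\mathbb G_k^n$ of $k$-dimensional subspaces of $\mathbb R^n$ has dimension $d=k(n-k)$. It carries the metric

$$\rho(\mathcal G,\mathcal G')=\|P_{\mathcal G}-P_{\mathcal G'}\|,$$

where $P_{\mathcal G}$ is the orthogonal projection onto $\mathcal G$. Its diameter $\tau$ is positive and finite.

**Factorization Model.** An input is a pair $\vec M=(M,M')=(DA,D'A')$. The *factors* $D,D'$ are arbitrary $n\times k$ matrices with orthonormal columns. They need not span the same subspace, which is how [3] models negative transfer.

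The *loadings* $A\in\mathbb R^{k\times p}$ and $A'\in\mathbb R^{k\times p'}$ have rank $k$ and range over any nonempty admissible set, for example a bounded one. The target is $\theta(M)=[M]$, which equals $[D]$ because $A$ has rank $k$. When loadings are drawn at random, $\Sigma_A>0$ denotes their expected squared norm.

**Sampling Model.** The data $\vec M_{\vec\omega}$ are the entries of $\vec M$ on a random index set $\vec\omega$ of size $|\vec\omega|\ge1$. In [3] they carry Gaussian noise with scale parameter $\sigma>0$. Our lower bounds hold for any law of the data.

**CMF Estimator.** A CMF estimator is a measurable map $\hat\theta$ from the data to a single point $\hat\theta_{\vec\omega}\in\mathbb G_k^n$. As in [3, Equations 6 and 7], its loss and maximum risk are

$$\ell_{\vec\omega}(\hat\theta|\vec M)=\tfrac12\left[\rho(\hat\theta_{\vec\omega},\theta(M))+\rho(\hat\theta_{\vec\omega},\theta(M'))\right],\qquad \mathfrak M(\hat\theta)=\sup_{\vec M}\,\mathbb E\,\ell_{\vec\omega}(\hat\theta|\vec M),$$

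with the expectation taken over the data.

## 3 A PRIMARY LOWER BOUND

The theorem rests on the following statement.

**Proposition 1.** *For every CMF estimator, every input and every realization of the data,*

$$\ell_{\vec\omega}(\hat\theta|\vec M)\ \ge\ \tfrac12\,\rho(\theta(M),\theta(M')).\tag{2}$$

*Moreover,*

$$\tau/2\ \le\ \mathfrak M(\hat\theta)\ \le\ \tau.\tag{3}$$

The right side of (2) depends only on the factors. So (3) holds whether the loadings are fixed, averaged over or maximized over. It also holds for randomized estimators.

### 3.1 A BOUND WITH PRIOR

The main theorem does not need this subsection, which compares Proposition 1 with the testing bounds of [3].

Let $\{\mathcal G_v\}_{v\in\mathcal V}$ be a finite $2\delta$-packing, meaning that distinct members are at distance at least $2\delta$. Let $\mu$ be a probability on $\mathcal V$, and put $N=\sum_v\mu(v)^2$.

**Corollary 2.** *Draw $V,V'$ independently from $\mu$, and let the input have column spaces $\mathcal G_V,\mathcal G_{V'}$. Then every CMF estimator has expected loss at least $\delta(1-N)$. If $|\mathcal V|\ge2$, it also satisfies $\mathfrak M(\hat\theta)\ge\delta$.*

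Proposition 1 and Corollary 2 of [3] bound $\mathfrak M(\hat\theta)$ below by $\frac\delta2(1-N+Nq)$, where $q$ is the error probability of a test for $V$. This is zero when $|\mathcal V|=1$, and at most $\delta/2\le\tau/4$ otherwise. Both results therefore follow, with a factor of two to spare.

## 4 THE FINER LOWER BOUND

The observation number, loading size and noise scale enter (1) through one quantity,

$$s=\tau\,|\vec\omega|\,\Sigma_A/\sigma^4 .$$

Part (i) below is [3, Theorem 9] with an explicit coefficient.

**Theorem 3.** *(i) For all values of the parameters, every CMF estimator obeys*

$$\mathfrak M(\hat\theta)\ \ge\ c\cdot\tau^{1-1/d}\left(|\vec\omega|\,\Sigma_A/\sigma^4\right)^{-1/d},\qquad c=\tfrac12\min\{1,s\}^{1/d}.$$

*In particular, $c=1/2$ whenever $s\ge1$.*

*(ii) Fix $n$ and $k$. Let $(|\vec\omega|,\Sigma_A,\sigma)$ range over any nonempty family, and put $s_0=\inf s$. Then (1) holds throughout the family with a single constant $c>0$ if and only if $s_0>0$. In that case $c=\frac12s_0^{1/d}$ works for every estimator, while a constant $c>s_0^{1/d}$ works for none.*

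We comment on the coefficient.

- **Large $s$.** The condition $s\ge1$ is the one adopted in [3] when discussing the role of $d$. For fixed $\Sigma_A$ and $\sigma$, it holds once $|\vec\omega|$ is large. Our constant is then independent even of $n$ and $k$.

- **All sample sizes.** For fixed $\Sigma_A$ and $\sigma$ we have $s_0\ge\tau\Sigma_A/\sigma^4>0$. One constant therefore serves for every $|\vec\omega|\ge1$.

- **Small $s$.** The allowance in [3] for lower order terms cannot be removed. If $c$ depended on $n$ and $k$ alone, the right side of (1) would diverge as $\sigma\to\infty$, although the risk never exceeds $\tau$. By part (ii), our proof covers every family on which (1) is true with a uniform constant.

- **The absorbed term.** Equation 53 of [3] contains $s/2+\log2$, and the $\log2$ is then discarded. Keeping it amounts to replacing $s$ by $s+2\log2$, which exceeds $1$. That version, $\mathfrak M(\hat\theta)\ge\frac12\tau(s+2\log2)^{-1/d}$, follows from (3) for all $s$.

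### 4.1 A MATCHING UPPER BOUND

The next result shows that Proposition 1 is sharp. It plays no part in the proof of Theorem 3.

**Proposition 4.** *Suppose every entry is observed with independent $\mathcal N(0,\nu^2)$ noise, where $\nu\ge0$. Suppose also that every admissible $A$ satisfies $AA^T\succeq ap\,I$ and $\|A\|^2\le bp$, for some $a,b>0$. Then there is a CMF estimator such that, for every input,*

$$\mathbb E\,\ell_{\vec\omega}(\hat\theta|\vec M)\le\tfrac12\rho(\theta(M),\theta(M'))+\frac{C}{\sqrt p},\qquad C=\frac2a\left(2\nu\sqrt{nb}+\nu^2\sqrt{n(n+1)}\right).$$

*In particular, $\mathfrak M(\hat\theta)\le\tau/2+C/\sqrt p$.*

Without noise, the minimax risk in this model is thus exactly $\tau/2$. With noise, fix $n,k,a,b,\nu$ and let $p=p'$ grow, so that $|\vec\omega|=2np$. The minimax risk is then $\tau/2+O(|\vec\omega|^{-1/2})$. So $|\vec\omega|^{-1/d}$ is a valid lower bound, but it is not the order of the risk. For $d\ge3$, it is not the order of the excess over $\tau/2$ in this model either.

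## 5 PROOFS AND REMARKS

The first two proofs form the complete proof of the main theorem.

**Proof of Proposition 1.**

By the triangle inequality and the definition of $\tau$,

$$\rho(\theta(M),\theta(M'))\ \le\ \rho(\hat\theta_{\vec\omega},\theta(M))+\rho(\hat\theta_{\vec\omega},\theta(M'))\ \le\ 2\tau .$$

The middle expression is twice the loss, which gives (2). Now take expectations, and then the supremum over inputs. The pair $(\theta(M),\theta(M'))=([D],[D'])$ ranges over all pairs of subspaces, so the left side has supremum $\tau$. This gives (3). □

**Proof of Theorem 3.**

The right side of (1) equals $c\,\tau s^{-1/d}$. By (3), inequality (1) therefore holds for every estimator when $c\le\frac12s^{1/d}$, and fails for every estimator when $c>s^{1/d}$. The first fact gives (i). Applying both facts across the family gives (ii). □

**Proof of Corollary 2.**

By (2), the loss is at least $\delta$ on the event $V\ne V'$, which has probability $1-N$. If $|\mathcal V|\ge2$, then $2\delta\le\tau$, and (3) gives $\mathfrak M(\hat\theta)\ge\delta$. □

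**Proof of Proposition 4.**

We follow the curvature argument of Vu and Lei [7, Lemma 4.2 and Corollary 4.1], giving all details. Let $Y=M+Z$ be the noisy observation of the first matrix. Let $\hat\theta_{\vec\omega}$ be the span of $k$ leading eigenvectors of $YY^T$, with ties broken measurably. Its projection $\hat P$ maximizes $\langle YY^T,Q\rangle$ over orthogonal projections $Q$ of rank $k$.

Put $P=DD^T$ and $r=\|\hat P-P\|$. The triangle inequality gives

$$\ell_{\vec\omega}(\hat\theta|\vec M)\le r+\tfrac12\rho(\theta(M),\theta(M')),$$

so it suffices to show $\mathbb E\,r\le C/\sqrt p$.

Since $PM=M$ and $\|(I-\hat P)D\|^2=k-\operatorname{tr}(P\hat P)=r^2/2$, we have

$$\langle MM^T,P-\hat P\rangle=\|(I-\hat P)DA\|^2\ \ge\ ap\,r^2/2.\tag{4}$$

Write $YY^T=MM^T+p\nu^2I+H$, where

$$H=MZ^T+ZM^T+(ZZ^T-p\nu^2I).$$

We know that $\langle YY^T,\hat P-P\rangle\ge0$ and $\operatorname{tr}(\hat P-P)=0$. Hence the left side of (4) is at most $\langle H,\hat P-P\rangle\le\|H\|\,r$, and so

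$$r\le 2\|H\|/(ap).\tag{5}$$

From $\mathbb E\,Z^TZ=n\nu^2I$ we get $\mathbb E\|MZ^T\|^2=n\nu^2\|A\|^2\le n\nu^2bp$. The entries of $ZZ^T-p\nu^2I$ are centered, with variance $2p\nu^4$ on the diagonal and $p\nu^4$ off it. The expected squared norm of this matrix is therefore $n(n+1)p\nu^4$. The triangle and Jensen inequalities now give

$$\mathbb E\|H\|\le\sqrt p\left(2\nu\sqrt{nb}+\nu^2\sqrt{n(n+1)}\right).$$

Together with (5), this yields $\mathbb E\,r\le C/\sqrt p$. □

### 5.1 REMARKS

The metric $\rho$ is $\sqrt2$ times the chordal distance of [2], and the following value is standard.

**Remark 5.** *The diameter is $\tau=\sqrt{2\min\{k,n-k\}}$.*

*Proof.* Orthogonal projections $P,P'$ of rank $k$ satisfy $\|P-P'\|^2=2k-2\|PP'\|^2\le2k$. The same identity for $I-P$ and $I-P'$ gives $\|P-P'\|^2\le2(n-k)$. The spans of the first $k$ and the last $k$ coordinate vectors attain the smaller of these bounds. □

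A loss of order $\tau$ is not confined to worst-case inputs.

**Remark 6.** *If $[D]$ and $[D']$ are independent and uniformly distributed on $\mathbb G_k^n$, then every CMF estimator has expected loss at least $k(n-k)/(n\tau)\ge\tau/4$.*

*Proof.* By rotation invariance, each of the two projections has mean $(k/n)I$. Writing $\rho=\rho([D],[D'])$, independence gives $\mathbb E\rho^2=2k-2k^2/n$. Since $\rho\ge\rho^2/\tau$, inequality (2) gives the first bound. The second follows from Remark 5 and $\max\{k,n-k\}\ge n/2$. □

## 6 EXAMPLE

The simulation in [3] uses $n=50$ and $k=10$, so $d=400$ and $\tau=\sqrt{20}$. At these sizes, every CMF estimator has maximum risk at least $\sqrt5\approx2.24$. If the two subspaces are independent and uniform, its expected loss is at least $8/\sqrt{20}\approx1.79$. Both bounds hold at every observation ratio, which is consistent with the bias reported in that simulation.

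## 7 CONCLUSION AND DISCUSSION

The negative transfer bound of Lan, Wang and Huan follows from the triangle inequality, through the stronger and sharp bound $\mathfrak M(\hat\theta)\ge\tau/2$. This supports their conclusion that the remedy lies in changing the model, since no amount of data brings one subspace close to two distant ones.

The argument has a limited scope. Inequality (2) gives nothing when the two matrices do share a subspace, and lower bounds for that case require statistical reasoning. Our upper bound also assumes that all entries are observed. We have not determined how far the minimax risk lies above $\tau/2$ under sparse sampling.
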